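# Sampling for Normal-Gamma Bandit Problems without the Variance Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study normal-gamma linear bandits with finitely many independent arms when each arm is scored from its number of plays and its sample mean alone, so that no variance estimate is stored. Let $\alpha>1/2$ be the shape parameter of the precision prior. We show that the best Bayesian regret of deterministic scores has order $(T/\log T)^{2/(2\alpha+3)}$, and order $T^{2/(2\alpha+3)}$ if the score must be nondecreasing in the sample mean. If the scores are instead drawn afresh in every round, as in Thompson sampling, then suitable sampling distributions attain order $\log^2T$, which is optimal among all policies.

## 1 Introduction

An agent repeatedly selects one of $K$ actions and receives a normally distributed reward whose mean and variance are both unknown. The agent is judged by its *Bayesian regret*, which involves only the means. The variances matter indirectly, since they determine how far a sample mean can be trusted.

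Lindenberg and Lindahl (2023) study this problem under a normal-gamma prior. Their Thompson sampling (TS) algorithm maintains four parameters per arm: a pair $(u,\Lambda)$ for the mean and a gamma pair for the precision. They observe that their Gaussian baseline, LinGauss, is what remains when only the updates of $(u,\Lambda)$ are kept, and it performs worse in their experiments. LinGauss samples from the wrong distribution, but it also stores less. We ask which of these defects is essential. *If an arm remembers only $(u,\Lambda)$, but its score may be generated from that pair in any way, how small can the Bayesian regret be?*

Our main contribution is an answer that is sharp up to constant factors. It depends on whether idle arms are resampled.

If a score changes only when its arm is played, the regret is polynomial in the horizon, and we determine its order. The optimal order requires scores that are not monotone in the sample mean. We attain it by stopping arms on a Cantor-type set.

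If every arm draws a new score in every round, then discarding the variance costs at most a constant factor. An arm cannot see how much its own sample mean fluctuates. However, the draws can be arranged so that these fluctuations govern the relative speed at which two arms are played. The pair of counts then performs a test of the variances that neither arm could perform alone.

### 1.1 Related Work

For Gaussian rewards with unknown variances, Honda and Takemura (2014) and Cowan, Honda and Katehakis (2018) give policies that are asymptotically optimal on each instance. Lindenberg and Lindahl (2023) and Saha and Kveton (2023) state Bayesian bounds of order $\sqrt T$, up to logarithms, for normal-gamma TS. The Bayesian rate $\log^2T$ goes back to Lai (1987) for one-parameter families, with finite-time versions by Atsidakou et al. (2023). These policies all keep a sufficient statistic, whereas ours do not.

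Index policies based on sample means were studied by Agrawal (1995). Fan and Glynn (2021) show that understating the variance can cause polynomial regret. Ashutosh et al. (2021) show that slowly inflated confidence bounds give nearly logarithmic regret on each fixed instance without knowledge of the variance. In contrast, we average over the variance prior and optimize over all indices.

Closest in spirit is the work of Gore and Kalyanakrishnan (2026). They show that no single local index algorithm that recomputes only the played arm's index has polylogarithmic regret on every instance. Our rules may be tuned to the horizon. This removes that obstruction when the variance is known or estimated (see Section 7), so our lower bound is caused by the missing statistic. That randomization can save memory is an old theme in hypothesis testing (Hellman and Cover, 1971).

Our proofs use several known ideas. The Cantor-type sets are discrete relatives of the exceptional sets of parabolic potential theory (Kaufman and Wu, 1982). We estimate their hitting probabilities by counting visits after the first one, as in the hunter and rabbit game of Babichenko et al. (2014). We also use the running minimum of an index (Weber, 1992), a regret decomposition in the style of Audibert and Bubeck (2009), and successive elimination (Even-Dar, Mannor and Mansour, 2006).

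### 1.2 Organization

Section 2 defines the model and the classes of rules. Section 3 states the results and the main lemma, and Section 4 constructs the rules that attain the bounds. Section 5 contains the distributional estimates and Section 6 the regret analysis. Section 7 discusses limitations and open questions.

## 2 Problem Formulation

### 2.1 Normal-Gamma Linear Bandits

There are $K\ge2$ independent arms with nonzero contexts $a_k\in\mathbb R^d$. Their parameters are drawn as
$$\tau_k\sim\operatorname{Gam}(\alpha,\beta),\qquad \theta_k\mid\tau_k\sim\mathcal N_d\big(0,(\tau_k\Lambda_k^*)^{-1}\big),$$
where $\Lambda_k^*$ is positive definite. Put $\mu_k=a_k^{\mathsf T}\theta_k$, $\sigma_k=\tau_k^{-1/2}$ and $\lambda_k=(a_k^{\mathsf T}(\Lambda_k^*)^{-1}a_k)^{-1}$. Given the parameters, the rewards of arm $k$ are independent $\mathcal N(\mu_k,\sigma_k^2)$ variables.

Thus $\mu_k\mid\sigma_k\sim\mathcal N(0,\sigma_k^2/\lambda_k)$, and $\sigma_k$ has density proportional to $\sigma^{-2\alpha-1}e^{-\beta/\sigma^2}$. In particular,
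$$\mathbb E[\sigma_k^q]<\infty\quad\text{for every real }q<2\alpha.\tag{1}$$

Let $n_k(T)$ be the number of plays of arm $k$ in $T$ rounds, and let $\Delta_k=\max_j\mu_j-\mu_k$. The Bayesian regret is
$$\operatorname{Regret}(T)=\mathbb E\Big[\sum_k n_k(T)\Delta_k\Big].$$
We assume $\alpha>1/2$, since otherwise the first round already has infinite expected regret.

We regard each arm's reward sequence as drawn in advance, and write $\hat\mu_{k,n}$ for the mean of its first $n$ terms, with $\hat\mu_{k,0}=0$. The label $k$ is dropped when a single arm is considered. The letters $c,C$ denote positive constants that depend only on $K,\alpha,\beta,\lambda_1,\dots,\lambda_K$ and may change from line to line. The horizon $T$ is always assumed to be large.

### 2.2 Sampling Rules and Index Rules

Starting from $(0,\Lambda^*)$, the conjugate updates give $\Lambda_n=\Lambda^*+naa^{\mathsf T}$ and $u_n=n\hat\mu_n\Lambda_n^{-1}a$. Storing $(u_n,\Lambda_n)$ is therefore the same as storing $(n,\hat\mu_n)$. The posterior mean of $\mu$ is
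$$m_n=a^{\mathsf T}u_n=\frac{n\hat\mu_n}{\lambda+n}.$$

**Definition 2.1.** A *sampling rule* is a measurable family of distributions $P_k(n,x)$ on $[-\infty,\infty]$, which may depend on the horizon and the prior. In each round, every arm $k$ independently draws a score from $P_k(n,\hat\mu_{k,n})$, where $n$ is its current count. The arm with the largest score is played, and ties go to the smallest label.

The rule is an *index rule* if every $P_k(n,x)$ is a point mass. It is *monotone* if $P_k(n,x)$ is stochastically nondecreasing in $x$.

LinGauss is the monotone sampling rule with scores $\mathcal N(m_n,1/(\lambda+n))$.

Choosing a rule at random before play does not lower the infimum of the Bayesian regret over a class. In particular, lower bounds for index rules also apply to sampling rules modified to redraw only the played arm's score. To see this, condition on one uniform variable for each pair $(k,n)$.

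## 3 Main Result

**Theorem 3.1 (Optimal Regret).** *Let $K\ge2$, $\alpha>1/2$ and $\gamma=2/(2\alpha+3)$. As $T\to\infty$, the infimum of $\operatorname{Regret}(T)$ is*

1. *$\Theta(\log^2T)$ over sampling rules, and also over all policies;*
2. *$\Theta\big((T/\log T)^\gamma\big)$ over index rules;*
3. *$\Theta(T^\gamma)$ over monotone index rules.*

The sampling rule that we construct is not monotone. The next result shows that this is unavoidable for two arms, and that LinGauss is far from all three rates.

**Theorem 3.2 (Monotone Policies).**

1. *For every $K\ge2$, LinGauss has $\operatorname{Regret}(T)\ge cT/(\log T)^{\alpha-1/2}$.*
2. *Let $K=2$. Suppose that the probability of playing arm 1 is a function of the two counts and the two sample means, and is nondecreasing in the sample mean of arm 1. Then $\operatorname{Regret}(T)\ge cT^{1/(\alpha+2)}$.*

The counts determine the round, so the second statement covers UCB1, $\varepsilon$-greedy and Gaussian TS with any deterministic variance schedule.

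The experiments of Lindenberg and Lindahl use $\alpha=3$. For this value LinGauss has regret at least of order $T/\log^{5/2}T$, the best index rule has order $(T/\log T)^{2/9}$, and the best sampling rule has order $\log^2T$.

### 3.1 Statement of the Main Lemma

Against a fixed threshold, an index rule abandons an arm when its state first enters a fixed set. The following lemma says that any such set that catches bad arms of moderate variance must also catch good arms of large variance.

**Main Lemma (Stopping Sets).** *Let $N\ge2$, let $S_0,\dots,S_{N-1}\subseteq\mathbb R$ be Borel sets, and let $H$ be the event that $m_n\in S_n$ for some $n<N$. Then*
$$\Pr(H^{\complement},\ \mu\le-2)\ge c\qquad\text{or}\qquad \Pr(H,\ \mu\ge2)\ge\frac{c}{N^{\alpha+1/2}\log N}.$$
*If every $S_n$ is closed downwards, the factor $\log N$ can be omitted.*

## 4 Rules without the Variance Update

### 4.1 An Index Rule with Combs

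Fix an integer $p>1/(2\alpha-1)$. Put $\eta=1/p$ and $\kappa=2^{p+6}$, so that $1+\eta<2\alpha$. For an integer $x=\sum_{i=1}^Jx_i2^{i-1}$ with binary digits $x_i$, define
$$t(x)=\sum_{i=1}^Jx_i4^ii^{2p},\qquad t_J=t(2^J-1).$$
If $x<x'$ and their highest differing digit is the $i$th, then
$$x'-x<2^i,\qquad \tfrac23\,4^ii^{2p}\le t(x')-t(x)\le\tfrac43\,4^ii^{2p}.\tag{2}$$

**Definition 4.1.** Let $J\ge1$, $n>(J+1)t_J$ and $s>0$, and put $\delta=sJ^p/(\kappa n)$. The *comb* with start $n$, depth $J$ and scale $s$ is the set of states
$$\Big\{(n+t(x),z):\ 0\le x<2^J,\ \ z/\delta\in[x-2,x+2]+2^J\mathbb Z\Big\}.$$
The comb of depth $0$ is $\{n\}\times\mathbb R$, and we put $t_0=0$.

A nearly constant sample mean must meet the comb. We will see that an arm with $\sigma$ of order $s$ usually passes through it.

Given $N$ and depths $J_\ell$, put
$$N_\ell=2^\ell N,\qquad s_\ell=\Big(\frac{T}{N_\ell(1+J_\ell)}\Big)^{1/(2\alpha+1)}$$
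for all $\ell\ge0$ with $N_\ell\le T$. The *comb rule* gives the score $\hat\mu+s_\ell/\sqrt{N_\ell}$ on the comb with parameters $(N_\ell,J_\ell,s_\ell)$, and the score $+\infty$ off the combs. It is monotone if all depths are zero.

### 4.2 A Sampling Rule with Duels

Let $L=100\lceil C_0\log T\rceil$, where $C_0$ is a large constant. Put
$$M=1.8L,\quad L_1=3L+5002M+1,\quad L_2=2^{K+1}L_1,\quad P=(4K+3)L_2.$$
Counts below $P$ have the score $20T$. For $1\le r\le T$, the counts in $[rP,(r+1)P)$ form *stage $r$*.

Each stage has a label $(k,j,s)$, consisting of a *runner* $k$, a *timer* $j\ne k$ and a scale $s$. The labels are listed in blocks $e=1,2,\dots$, where block $e$ contains each triple $(k,j,2^i)$ with $0\le i<e$ once. A stage $r$ in block $e$ satisfies
$$e^2/2\le r\le K^2e^2.\tag{3}$$
For stage $r$ with scale $s$, put $h_r=s/(rP)$ and $w_r=3s\sqrt{\log T/(rP)}$.

A *probe* is a pair of consecutive counts of one arm, together with an offset $\phi$. The offsets are independent, uniform on $[0,1)$, and fixed before play. At either count of a probe, the arm's *bit* is $1$ if the fractional part of $\hat\mu/h_r+\phi$ is below $1/2$, and $0$ otherwise. Here $\hat\mu$ is the current sample mean.

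The counts of a stage are assigned types as follows.

- **Runner.** Its stage begins with a *track* of $L$ units. Each unit is one *flat* count followed by a probe. The first count of the probe is a *gate* if its bit is $0$, and the second is a gate if its bit is $1$. Otherwise these counts are flat. The track is followed by $L_2$ *waiting* counts.
- **Timer.** Its track consists of $M$ units and then one *final* count. Each unit is a probe followed by $5000$ *closed* counts. Each count of the probe is *open* if its bit is $0$, and closed otherwise.
- **Other arms.** Their stage begins with $L_2$ waiting counts.

All remaining counts are *buffer* counts. The two tracks have total length $L_1$, and each buffer is longer than $4KL_2$. With $\Phi$ the standard normal distribution function, the scores are:

| Type | Score in stage $r$ |
|---|---|
| flat | $6r+2$ |
| gate | $6r+4$ with probability $1/500$ (a *jump*), otherwise $6r+\Phi(\hat\mu+w_r)$ |
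| open | $6r+1$ |
| closed | $6r+3$ |
| final | $6r+\Phi(\hat\mu-w_r)$ |
| waiting | $20T-2r+1$ with probability $1/2$ (a *high draw*), otherwise $6r-1$ |
| buffer | $20T-2r$ |

We call this the *duel rule*. For fixed offsets, an arm's score distribution depends only on its own count and its current sample mean, so it is a sampling rule.

The gates of one runner unit form a *hurdle*, and a timer unit is *open* if it contains an open count. The runner needs an open count to reach a hurdle, and it usually needs a closed stretch to cross it. The outcome is therefore decided by comparing the number $N_{\rm hur}$ of hurdles with the number $N_{\rm open}$ of open units. A noisy runner has fewer hurdles and a noisy timer has more open units. Large variance in either arm thus protects the runner.

## 5 Distributions and Bounds

We first record two Brownian descriptions of a single arm.

**Lemma 5.1.** *Put $v_n=1/\lambda-1/(\lambda+n)$.*

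1. *We may write $\hat\mu_n=\mu+\sigma B(1/n)$ for all $n\ge1$, where $B$ is a standard Brownian motion independent of $(\mu,\sigma)$.*
2. *We may write $m_n=\sigma W(v_n)$ for all $n$ and $\mu=\sigma W(1/\lambda)$, where $W$ is a standard Brownian motion independent of $\sigma$.*
3. *The event $E_0=\{1\le\sigma\le2,\ \mu\le-2,\ \sup_n|m_n|\le3\}$ has probability $p_0>0$.*
4. *For $N\ge2$, the event $\mathcal V_N=\{4N\le\sigma^2\le8N\}$ has probability at least $cN^{-\alpha}$. For $n\le N$, we have $\Pr(\mu\ge2\mid\sigma,m_1,\dots,m_n)\ge c$ on $\mathcal V_N\cap\{m_n\ge-5\}$.*

*Proof.* Given $\sigma$, all the variables are jointly Gaussian. For $n\le n'$, the errors $\hat\mu_n-\mu$ and $\hat\mu_{n'}-\mu$ are independent of $\mu$ and have covariance $\sigma^2/n'$. Also $\operatorname{Cov}(m_n,m_{n'})=\operatorname{Cov}(m_n,\mu)=\sigma^2v_n$. This proves the first two statements.

The third holds because Brownian motion stays near a given line from the origin with positive probability. The first part of the fourth follows from the density of $\sigma$. For the second part, given $\sigma$, the increment $\mu-m_n$ is independent of the past and has variance $\sigma^2/(\lambda+n)$, which is at least $c$ on $\mathcal V_N$. ∎

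Now fix a comb with parameters $(n,J,s)$. Given $\sigma$ and $B$, consider the set of $z$ for which the path $n'\mapsto z+\sigma B(1/n')$ meets the comb. For $J\ge1$ this set has period $2^J\delta$. Let $\rho$ be its density, and put $\rho=1$ for $J=0$. Adding a constant to the path only translates the set. Hence $\rho$ depends only on $\sigma$ and the increments of $B$ on $[1/(n+t_J),1/n]$.

**Lemma 5.2.** *We have*
$$\mathbb E[\rho\mid\sigma]\le\frac{C}{1+J}\Big(1+\frac\sigma s\Big)^{\eta}\exp\Big(\frac{s^2}{32\sigma^2}\Big).$$

*Proof.* Assume $J\ge1$, fix $\sigma$, and let $z$ be uniform on one period. Say that $x$ is *hit* if the path lies in the comb at count $n+t(x)$. Each $x$ is hit with probability at most $4\cdot2^{-J}$, so the expected number of hits is at most $4$. Let $q_x\le4\cdot2^{-J}$ be the probability that $x$ is the first hit. Then $\mathbb E[\rho\mid\sigma]=\sum_xq_x$.

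Put $b=\kappa\sigma/s$ and $b_i=b(i/J)^p$, and condition on the path up to a first hit at $x$. If $x_i=0$, there are $2^{i-1}$ integers $x'>x$ whose highest digit differing from $x$ is the $i$th. Measure distances in units of $\delta$. By (2), the displacement between the counts $n+t(x)$ and $n+t(x')$ is centered Gaussian with standard deviation in $[2^ib_i/3,\ 2^{i+1}b_i]$. To hit $x'$, it suffices that this displacement lies in a certain interval of length $4$ contained in $[-3\cdot2^i,3\cdot2^i]$. The expected number of hits among these $x'$ is therefore at least
$$g_i=\frac1{3b_i}e^{-41/b_i^2}\le1.$$
It follows that $\sum_xq_x\sum_ig_i(1-x_i)\le4$.

Put $A=\sum_ig_i$. For uniform $x$, the sum $\sum_ig_i(1-x_i)$ has mean $A/2$ and variance at most $A/4$. By Chebyshev's inequality it is below $A/4$ for at most a fraction $4/A$ of the $x$. These $x$ contribute at most $16/A$ to $\sum_x q_x$, and so do the others. Hence $\sum_xq_x\le32/A$.

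There are now three cases.

- If $b\le1$, the terms with $i\ge J/2$ give $A\ge(J/6)\exp(-41\cdot4^p/b^2)\ge(J/6)\exp(-s^2/(32\sigma^2))$.
- If $1<b\le J^p$, put $i_0=Jb^{-\eta}\in[1,J]$. At least $i_0/4$ integers lie in $[i_0/2,i_0]$, and each has $b_i\in[2^{-p},1]$. Thus $A\ge cJb^{-\eta}$.
- If $b>J^p$, then $\rho\le1\le b^\eta/J$.

Each case gives the stated bound. ∎

We turn to the tracks of the duel rule.

**Lemma 5.3.** *Fix all means and variances, and a stage with label $(k,j,s)$. With probability at least $1-2e^{-cL}$,*
$$N_{\rm open}-N_{\rm hur}\ \begin{cases}\ge0.04L&\text{if }\max(\sigma_j,\sigma_k)\ge s,\\ \le-0.04L&\text{if }\max(\sigma_j,\sigma_k)\le s/100.\end{cases}$$

*Proof.* Consider a probe at counts $n,n+1$ of stage $r$. Its two bits are determined by the fractional part of $\hat\mu_n/h_r+\phi$ and by the increment $Y=(\hat\mu_{n+1}-\hat\mu_n)/h_r$. Across probes, the fractional parts are independent uniform variables, independent of the rewards. The increments are independent by Lemma 5.1(1). Hence different probes have independent pairs of bits.

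The bits equal $(1,0)$ with probability $\psi=\mathbb E\operatorname{dist}(Y,\mathbb Z)$. Since $rP\le n<n+1\le2rP$, the standard deviation of $Y$ lies in $[\sigma/(2s),\sigma/s]$. Thus $\psi\le\sigma/s$. If $\sigma\ge s$, then
$$\psi\ge\frac{1-\mathbb E\cos 2\pi Y}{2\pi}\ge\frac{1-e^{-\pi^2/2}}{2\pi}>0.15.$$

A runner unit has a hurdle unless its bits are $(1,0)$, so it has one with probability $1-\psi$. A timer unit is open unless its bits are $(1,1)$, so it is open with probability $1/2+\psi$. Therefore
$$\mathbb E[N_{\rm open}-N_{\rm hur}]=-0.1L+\sum\psi,$$
where the sum runs over the $2.8L$ probes. This is at least $0.05L$ in the first case and at most $-0.05L$ in the second. Lemma A.1 completes the proof. ∎

## 6 Regret Analysis

We first analyze the two rules of Section 4. We then prove the Main Lemma and deduce the theorems.

### 6.1 Sample Counts of the Duel Rule

**Lemma 6.1.** *Fix an environment with a unique optimal arm $k^*$, and put $\bar\sigma_k=(\sigma_k^2+\sigma_{k^*}^2)^{1/2}$. With probability at least $1-CT^{-2}$, the duel rule satisfies*
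$$n_k(T)\le C\log T\left(\log^2(2+\bar\sigma_k)+\frac{(1+\bar\sigma_k)^2}{\Delta_k^2}\right)\quad\text{for all }k\ne k^*.\tag{4}$$

*Proof.* We let the rule run past the horizon if necessary, and consider all stages with $rP\le T$. Outside an event of probability $CT^{-2}$,
$$|\hat\mu_{k,n}-\mu_k|<3\sigma_k\sqrt{\log T/n}\quad\text{for all }k\text{ and }1\le n\le2T.\tag{5}$$
Condition on rewards and offsets for which (5) holds and the conclusion of Lemma 5.3 holds in all these stages. The type of every count is now fixed, and only the jumps and high draws are random. Below we discard a bounded number of events per stage, each of conditional probability at most $e^{-cL}$. For large $C_0$, the total discarded probability is at most $CT^{-2}$.

Say that stage $r$ *starts properly* if there is a time at which every arm is either at count $rP$ (*active*) or on a runner's track of an earlier stage (*eliminated*), and $k^*$ is active. Stage 1 starts properly because of the initial score $20T$. Suppose that stage $r$, with label $(k,j,s)$, starts properly. Eliminated arms score at most $6r-2$, so they are not played.

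*Step 1: synchronization.* In the first $L_2$ rounds of the stage, no arm can begin a round beyond its waiting counts. Each round has no high draw with conditional probability at least $2^{-K}$. By Lemma A.1 we may assume that at least $L_1$ of these $L_2$ rounds have no high draw. As long as no arm is in a buffer and some active arm is on a track, each such round advances an arm on a track.

It follows that an active timer is the first arm to enter a buffer. If the timer is not active, an active runner leaves its track before any arm enters a buffer. So when a buffer is first entered, all other active arms are waiting, with one possible exception: the runner may still be on its track when the timer finishes. In that case we say that the runner *loses*.

From then on, track scores are beaten by the buffer score. While some arm is waiting, each round advances a waiting arm with conditional probability at least $1/2$. At most $KL_2$ such advances are needed. By Lemma A.1 we may assume that they occur within $4KL_2$ rounds, before any arm leaves its buffer. The buffer score exceeds every score of stage $r+1$. Hence all active arms other than a losing runner reach count $(r+1)P$ before any arm goes further. Stage $r+1$ thus starts properly, provided that $k^*$ does not lose.

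For the next two steps, suppose that the runner and the timer are both active. A *duel step* is a round without a high draw while both are on their tracks. High draws are independent of jumps. So in each duel step with the runner at a gate, a jump has conditional probability $1/500$.

*Step 2: a runner with $\mu_k\ge\mu_j$ does not lose.* Suppose first that $\max(\sigma_j,\sigma_k)<s$. By (5), $\hat\mu_k+w_r>\mu_k\ge\mu_j>\hat\mu_j-w_r$ throughout the stage. Every score on the runner's track then exceeds the timer's final score, so the runner cannot lose.

Suppose instead that $\max(\sigma_j,\sigma_k)\ge s$. Call a timer unit *unlucky* if, while the timer passes its last $5000$ counts, there are at least $5000$ duel steps with the runner at a gate, and the first $5000$ of them contain at most one jump. Given the past, a unit is unlucky with probability less than $1/200$. We may therefore assume that at most $0.02L$ units are unlucky.

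Assume that the runner loses. Flat beats open, so the runner is in a hurdle whenever the timer leaves an open count. A hurdle has at most two gates, and every jump in a duel step advances the runner. Hence the runner leaves that hurdle before the timer leaves the unit, unless the unit is unlucky. Different units give different hurdles in this way. Thus $N_{\rm hur}\ge N_{\rm open}-0.02L$, contrary to Lemma 5.3.

By induction, all the stages under consideration start properly.

*Step 3: the runner loses if $\max(\sigma_j,\sigma_k)\le s/100$ and $\mu_j-\mu_k\ge4w_r$.* By (5), $\hat\mu_j-w_r>\hat\mu_k+w_r$ throughout the stage. The final count therefore acts like an open count: it is beaten by a flat count, and it beats a gate that does not jump.

Call the open counts of one unit, or the final count, a *window*. There are $N_{\rm open}+1$ windows, each made of consecutive counts. A *leak* is a duel step with a jump while the timer is in a window. When the runner is at a gate and the timer is in a window, every duel step is either a leak or an advance of the timer. There are at most $2M+1\le4L$ such advances. So $0.02L$ leaks would require $0.02L$ jumps among the first $5L$ such steps. By Lemma A.1 we may assume that there are fewer than $0.02L$ leaks.

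The runner enters each hurdle from a flat count, which is possible only while the timer is in a window. If it enters two consecutive hurdles in the same window, a leak occurs in between. So if the runner finishes first, then $N_{\rm hur}\le N_{\rm open}+1+0.02L$. This again contradicts Lemma 5.3.

*Step 4: the count.* Fix $k\ne k^*$. Let $s=2^i$, with $i\ge0$ minimal such that $s\ge100\bar\sigma_k$. Let $e>i$ be minimal such that $e^2P/2\ge144s^2\log T/\Delta_k^2$, and let $r$ be the stage of block $e$ with label $(k,k^*,s)$. By (3), $4w_r\le\Delta_k$.

If $rP\le T$, Step 3 shows that arm $k$ is eliminated in stage $r$ at the latest. If $rP>T$, then $n_k(T)<rP$ trivially. In both cases
$$n_k(T)\le(r+1)P\le CPe^2\le C\log T\,\big((1+i)^2+s^2/\Delta_k^2\big),$$
which gives (4). ∎

### 6.2 Regret of the Comb Rule

**Lemma 6.2.** *The comb rule satisfies*
$$\operatorname{Regret}(T)\le C\Big(N+\sum_\ell(1+s_\ell^2)+\sum_{\ell:\,J_\ell\ge1}N_\ell\,(2^{J_\ell}/s_\ell)^\eta\Big).$$

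*Proof.* Fix $j\ne k$ and put $\Delta=\mu_j-\mu_k$. It suffices to bound $\mathbb E[\Delta^+n_k(T)]$. For comb $\ell$, write $(n,J,s)=(N_\ell,J_\ell,s_\ell)$ and $w=s/\sqrt n$. For each of the two arms, use Lemma 5.1(1) to define
$$Z=\Big|B\Big(\frac1{n+t_J}\Big)\Big|,\quad G=\max_{n\le n'\le n+t_J}\Big|B\Big(\frac1{n'}\Big)-B\Big(\frac1{n+t_J}\Big)\Big|,\quad \Xi=\sigma(Z+G).$$
Then $|\hat\mu_{n'}-\mu|\le\Xi$ at every count of the comb. Define two events:

- $\mathcal E_\ell$: the path of arm $j$ meets comb $\ell$, and $\Xi_j\ge w+\Delta/2$;
- $\mathcal F_\ell$: the path of arm $k$ misses comb $\ell$, or $\Delta<2(w+\Xi_k)$.

Suppose that $\Delta>0$ and no $\mathcal E_\ell$ occurs. Then the score of arm $j$ always exceeds $\mu_k+\Delta/2$. If some $\mathcal F_\ell$ fails, the path of arm $k$ has score at most $\mu_k+\Delta/2$ at a count below $2N_\ell$, and the arm is never played beyond that count. Considering the first such $\ell$, if there is one, we obtain on $\{\Delta>0\}$
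$$n_k(T)\le2N+\sum_\ell4N_\ell\mathbf 1_{\mathcal F_\ell}+T\sum_\ell\mathbf 1_{\mathcal E_\ell}.\tag{6}$$

*The events $\mathcal E_\ell$.* Condition on $\mu_k$ and on $\sigma$ and $B$ for arm $j$. The density of $\mu_j$ is at most $C/\sigma$. On $\mathcal E_\ell\cap\{\Delta>0\}$ we have $\Xi\ge w$, and $\mu_j$ lies both in $(\mu_k,\mu_k+2\Xi]$ and in a periodic set of density $\rho$. For $J\ge1$ the period is $2^J\delta\le w$, because $4^JJ^{2p}\le n$. Integrating over $\mu_j$, the conditional expectation of $\Delta^+\mathbf 1_{\mathcal E_\ell}$ is at most
$$\frac C\sigma\,\rho\,\Xi^2\mathbf 1_{\Xi\ge w}\le C\sigma\big(\rho Z^2\mathbf 1_{2\sigma Z\ge w}+G^2\mathbf 1_{2\sigma G\ge w}\big).$$

Given $\sigma$, the variables $\rho$ and $Z$ are independent. Apply Lemma 5.2 to $\rho$. Apply Lemma A.2 to $Z$ with $v=1/n$, and to $G$ with $v=1/(n(1+J))\ge t_J/n^2$. This gives
$$\mathbb E[\Delta^+\mathbf 1_{\mathcal E_\ell}]\le\frac C{n(1+J)}\int_0^\infty\sigma^{-2\alpha}\Big(1+\frac\sigma s\Big)^\eta e^{-s^2/(32\sigma^2)}\,d\sigma\le\frac{Cs^{1-2\alpha}}{n(1+J)}=\frac{Cs^2}T.$$
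The integral converges because $2\alpha-\eta>1$.

*The events $\mathcal F_\ell$.* Integrating over $\mu_k$ and using (1),
$$\mathbb E\big[\Delta^+\mathbf 1_{\Delta<2(w+\Xi_k)}\big]\le C\,\mathbb E\big[(w+\Xi_k)^2/\sigma_k\big]\le C(1+s^2)/n.$$
A comb of depth zero is never missed. If $J\ge1$ and $\sigma_kG\le\delta$, the path meets the comb at the $x$ congruent to $\lfloor\hat\mu_{k,n+t_J}/\delta\rfloor$ modulo $2^J$. Since $1+\eta<2\alpha$, a miss contributes at most
$$\mathbb E\big[|\Delta|(\sigma_kG/\delta)^\eta\big]\le C\Big(\frac{\sqrt{t_J}}{n\delta}\Big)^\eta\le C(2^J/s)^\eta.$$
Inserting the three estimates into (6) proves the lemma. ∎

### 6.3 Proof of the Main Lemma

If $0\in S_0$, then $H$ is certain and the second alternative holds. If $\Pr(H\cap E_0)<p_0/2$, the first alternative holds. We may therefore assume that $0\notin S_0$ and $\Pr(H\cap E_0)\ge p_0/2$.

Suppose first that the sets are closed downwards. Some $S_n$ with $1\le n<N$ meets $[-3,3]$, and hence contains $[-4,-3]$. Given $\mathcal V_N$, the variable $m_n$ lies in this interval with probability at least $c/\sqrt N$. Lemma 5.1(4) gives $\Pr(H,\mu\ge2)\ge cN^{-\alpha-1/2}$.

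In the general case, replace each $S_n$ by $S_n\cap[-3,3]$. This shrinks $H$ and leaves $H\cap E_0$ unchanged. Write $m_n=m_1+\sigma Y_n$, where $Y_n=W(v_n)-W(v_1)$. For a sequence $y=(y_n)$, let $D_n(y)$ be the set of $x\in[-3,3]$ for which $n$ is the first index in $[1,N)$ with $x+y_n\in S_n$. These sets are disjoint. Let $|D(y)|$ be their total length.

Given $\sigma\in[1,2]$, the variable $m_1$ is independent of $Y$ and has density at most $C$. Since $\Pr(H\cap E_0)\ge p_0/2$, there is a number $\sigma_0\in[1,2]$ with
$$\mathbb E|D(\sigma_0Y)|\ge c.\tag{7}$$

Now fix $\sigma$ with $\sigma^2\in[4N,8N]$. With an independent copy $Y'$ of $Y$, we can realize the process as
$$m_n=V_n+\sigma_0Y_n,\qquad V_n=m_1+\sqrt{\sigma^2-\sigma_0^2}\,Y_n'.$$
Condition on $y=\sigma_0Y$, and let $X$ be the number of $n$ with $V_n\in D_n(y)$. Then $X>0$ implies $H$. Each $V_n$ is centered Gaussian with variance between $cN$ and $CN$, so
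$$\mathbb EX\ge c|D(y)|/\sqrt N.$$

The process $V$ has independent increments, and $V_{n'}-V_n$ has variance at least $c/N$ for $n<n'<N$. Suppose that the first visit occurs at time $n$, with $V_n=x$. By Lemma A.2 and the disjointness of the $D_{n'}(y)$, the expected number of later visits is at most
$$\sum_{n'>n}\int_{D_{n'}(y)}\min\Big(C\sqrt N,\frac1{|z-x|}\Big)dz\le\int_{-3}^3\min\Big(C\sqrt N,\frac1{|z-x|}\Big)dz\le C\log N.$$
Hence $\mathbb EX\le C\log N\cdot\Pr(X>0)$. Averaging over $y$ and using (7),
$$\Pr(H\mid\sigma)\ge\frac c{\sqrt N\log N}\quad\text{on }\mathcal V_N.$$
At the first $n$ with $m_n\in S_n$ we have $m_n\ge-3$. Lemma 5.1(4) now gives the second alternative. ∎

### 6.4 Proof of the Main Result

*Upper bound in (1).* Given the variances, $\Delta=\mu_j-\mu_k$ is centered Gaussian with standard deviation of order $\bar\sigma=(\sigma_j^2+\sigma_k^2)^{1/2}$. Thus
$$\mathbb E\big[|\Delta|^{-1}\mathbf 1_{|\Delta|>\bar\sigma/T}\ \big|\ \sigma_j,\sigma_k\big]\le C\log T/\bar\sigma.$$
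A gap of at most $\bar\sigma/T$ costs at most $\bar\sigma$ in total. By Lemma 6.1, the regret due to arm $k$ when arm $j$ is optimal is therefore at most
$$C\,\mathbb E\Big[\bar\sigma+\bar\sigma\log^2(2+\bar\sigma)\log T+\frac{(1+\bar\sigma)^2}{\bar\sigma}\log^2T\Big].$$
The first term also covers the exceptional event in that lemma. By (1) this is $O(\log^2T)$. We sum over pairs, and then fix offsets that do at least as well as the average.

*Lower bound in (1).* This is the classical two-point argument. Take any policy. Fix $\sigma_1\in[1,2]$ and parameters of the other arms with $y=\max_{k\ge2}\mu_k\in[-1,1]$. Let $R_\pm$ be the regret when $\mu_1=y\pm\Delta$, and put $R=R_-+R_+$. Apply Lemma A.3 to the event $\{n_1(T)>T/2\}$. Since $\Delta\,\mathbb E_-n_1(T)\le R$, we get $R\ge(T\Delta/4)e^{-2\Delta R}$. Using $z\le e^z$ with $z=2\Delta R$,
$$R\ge\frac{\log(T\Delta^2/2)}{4\Delta}.\tag{8}$$
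The conditional density of $\mu_1$ is at least $c$ on $[-2,2]$. Integrating (8) over $\Delta\in[T^{-1/4},1]$, and then over the fixed parameters, gives $\operatorname{Regret}(T)\ge c\log^2T$.

*Upper bounds in (2) and (3).* For (3), take $N=\lceil T^\gamma\rceil$ and all depths zero. Then $s_\ell^2\le N2^{-2\ell/(2\alpha+1)}$, and Lemma 6.2 gives regret $O(N)$.

For (2), take $N=\lceil(T/\log T)^\gamma\rceil$. Let $J_\ell=\lfloor\frac14\log_2N\rfloor$ when $2^\ell\le\log T$, and $J_\ell=0$ otherwise. The combs are well defined, since $(J_\ell+1)t_{J_\ell}\le N^{1/2+o(1)}$. In the two ranges of $\ell$, the quantity $s_\ell^2$ has order
$$N2^{-2\ell/(2\alpha+1)}\qquad\text{and}\qquad N(2^{-\ell}\log T)^{2/(2\alpha+1)},$$
respectively. Hence $\sum_\ell(1+s_\ell^2)=O(N)$. In the first range $s_\ell\ge c\sqrt{N/\log T}$, so the last sum in Lemma 6.2 is at most
$$CN\log T\,\big(N^{-1/4}\sqrt{\log T}\big)^\eta=o(N).$$

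*Lower bounds in (2) and (3).* Take an index rule and an integer $2\le N\le T/2$. Condition on the parameters and rewards of arms $2,\dots,K$, with all their means in $[-1,1]$. Run the rule on these arms alone for $T'=\lceil T/2\rceil$ rounds, and let $y$ be the smallest winning score. In the full problem these arms are played in the same order.

Let $\nu$ be the first count at which the score of arm 1 is below $y$. Arm 1 cannot pass count $\nu$ before the other arms have had $T'$ plays. Conversely, they cannot have $T'$ plays before arm 1 reaches count $\nu$, since one of those plays has score $y$ and arm 1 wins ties. So if $\nu<N$, the other arms are played at least $T/2$ times, and if $\nu\ge N$, then $n_1(T)\ge N$. The conditional regret is therefore at least
$$N\Pr(\nu\ge N,\ \mu_1\le-2)+\frac T2\Pr(\nu<N,\ \mu_1\ge2).$$
The event $\{\nu<N\}$ has the form $H$ of the Main Lemma. Hence
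$$\operatorname{Regret}(T)\ge c\min\Big(N,\ \frac T{N^{\alpha+1/2}\log N}\Big).$$
For a monotone rule the sets are closed downwards, and the logarithm is absent. Taking $N=\lceil(T/\log T)^\gamma\rceil$ and $N=\lceil T^\gamma\rceil$, respectively, completes the proof of Theorem 3.1. ∎

### 6.5 Proof of Theorem 3.2

(1) Put $b=\sqrt{\log T}$. With probability at least $1/2$, the $KT$ standard normal variables used by LinGauss are all at most $2b$ in absolute value. Every score is then within $C_1b$ of the corresponding posterior mean, for some constant $C_1$.

Suppose that arms $2,\dots,K$ satisfy $E_0$, and that arm 1 satisfies
$$b\le\sigma\le2b,\qquad m_1\le-(2C_1+1)b,\qquad\mu\ge b.$$
By Lemma 5.1 this has probability at least $cb^{-2\alpha}$, independently of the normal variables. For $b>3$, arm 1 is then played at most once. The Bayesian regret is at least $cTb^{1-2\alpha}$.

(2) Let $2\le N\le T/2$. For arm 1, let $E_1$ be the event that $m_n\le-3$ for $1\le n\le N$ and $\mu\ge2$. We first estimate its probability.

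Given $\sigma$ on $\mathcal V_N$, we have $m_1=-3-x$ with $x\in[\sigma,2\sigma]$ with probability at least $c$. Put $v=\sigma^2(v_N-v_1)$, which has order $N$, and let $\varphi_v$ be the $\mathcal N(0,v)$ density. By the reflection principle, the path $\sigma W$ stays below $-3$ on $[v_1,v_N]$ and ends at $-3-z$ with density
$$\varphi_v(x-z)\big(1-e^{-2xz/v}\big).$$
This is at least $c/N$ for $z\in[1,2]$. Lemma 5.1(4) gives $\Pr(E_1)\ge cN^{-\alpha-1}$.

Condition on the parameters and rewards of arm 2, with $|\mu_2|\le1$. Realize the policy by attaching one uniform variable to each pair of counts. Raising $m_1,\dots,m_{N-1}$ cannot decrease $\min(n_1(T),N)$. Indeed, whenever two such runs have the same counts with $n_1<N$, the raised run plays arm 1 if the other does.

Let $q$ be the probability that $n_1(T)\ge N$ when $m_n=-3$ for all $n\ge1$. Comparing this run with the runs on $E_0$ and on $E_1$, the conditional regret is at least
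$$p_0qN+c(1-q)TN^{-\alpha-1}.$$
Taking $N=\lceil T^{1/(\alpha+2)}\rceil$ proves the claim. ∎

## 7 Discussion

We determined the order of the Bayesian regret attainable in normal-gamma bandits when the gamma parameters are not stored. For index rules, the polynomial rate is due to the missing statistic. Suppose that an index may also use the sample standard deviation $\hat\sigma_n$. Give the score $+\infty$ for $n<C\log T$, and $\hat\mu_n+6\hat\sigma_n\sqrt{\log T/n}$ afterwards. By $\chi^2$ concentration, with probability $1-O(T^{-2})$ we have $\sigma/2\le\hat\sigma_n\le2\sigma$ at all these later counts up to $T$. Together with (5) this gives (4), and hence regret $O(\log^2T)$. Either a variance estimate or resampling of idle arms therefore suffices for the optimal order, while a rule with neither has polynomial regret.

We have used only the model and the conjugate updates of Lindenberg and Lindahl (2023). In particular we do not use their Main Lemma, whose per-instance bound is uniform in $T$ and is thus incompatible with (8).

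The duel rule is an existence result and is not intended for practice. It knows the horizon, its constants are large and exponential in $K$, and its sampling distributions are not derived from a posterior. We do not know whether a horizon-free sampling rule attains order $\log^2T$, or whether sampling rules can attain the optimal leading constant. For monotone sampling rules with two arms, the best exponent lies between $1/(\alpha+2)$ and $2/(2\alpha+3)$, and its value remains open.

## A Additional Facts and Inequalities

We use three standard facts. The first is the Azuma–Hoeffding inequality.

**Lemma A.1.** *Let $X_1,\dots,X_n$ take values in $\{0,1\}$, with conditional means given the past at most the constants $p_1,\dots,p_n$. Then for $x>0$,*
$$\Pr\Big(\sum_iX_i\ge\sum_ip_i+x\Big)\le e^{-2x^2/n}.$$
*The corresponding lower-tail bound holds when the conditional means are at least $p_i$.*

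**Lemma A.2.** *The $\mathcal N(0,v)$ density at $z$ is at most $\min(v^{-1/2},|z|^{-1})$. If $Y$ is the maximum absolute value of a standard Brownian motion on $[0,v]$, then for $y\ge0$,*
$$\mathbb E[Y^2\mathbf 1_{Y\ge y}]\le8v\,e^{-y^2/(4v)}.$$

*Proof.* The first claim follows from $xe^{-x^2/2}\le1$. The reflection principle gives $\Pr(Y\ge y)\le2e^{-y^2/(2v)}$. Integration by parts then bounds the expectation by $(2y^2+4v)e^{-y^2/(2v)}$, which is at most $8ve^{-y^2/(4v)}$. ∎

The last fact combines the Bretagnolle–Huber inequality with the divergence decomposition (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1).

**Lemma A.3.** *Let $\Pr_\pm$ be the laws of the first $T$ rounds of one policy in two Gaussian environments that differ only in having $\mu_1=y\pm\Delta$. Then for every event $A$,*
$$\Pr\nolimits_-(A)+\Pr\nolimits_+(A^{\complement})\ge\tfrac12\exp\big(-2\Delta^2\,\mathbb E_-[n_1(T)]/\sigma_1^2\big).$$
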